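# On the Gap Between Symmetry and Probability Equivalence for Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Received vectors of a polar bit channel are probability equivalent when they have the same transition probability. Wang and Li find such vectors through code translations and coordinate permutations. This paper measures how much these symmetries miss. We first count the symmetry classes exactly, for every bit channel of every symmetric binary-input discrete memoryless channel. For the binary symmetric channel (BSC) with crossover probability $0<p<1/2$, we then compare this count with the true number of equivalence classes. For most bit channels the true number is smaller by a factor exponential in the block length $N$. For each $\varepsilon>0$, there are explicit bit channels with at least $2^{N^{1-\varepsilon}}$ symmetry classes and only polynomially many equivalence classes. Here $\varepsilon$ cannot be zero: for fixed $p$, having $2^{\Omega(N)}$ symmetry classes forces more than quasi-polynomially many equivalence classes. In that regime we locate the smallest possible number on every scale of iterated logarithms.

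## I. Introduction

Polar codes [1] achieve the capacity of symmetric binary-input discrete memoryless channels (B-DMC). Their bit channels have output alphabets of exponential size, so practical constructions approximate them [2]. An exact evaluation can instead merge received vectors with equal transition probabilities. Let $\mathrm{NC}(N,i)$ be the number of resulting equivalence classes for bit channel $i$.

Arıkan [1] used translations by a subcode to show $\mathrm{NC}(N,i)\le 2^i$ for the BSC. Wang and Li [3] added the permutations that preserve this subcode. For $i=N-a$, with $a<N$ a power of two, they obtain $\binom{a+N/(2a)}{a}$ classes and argue that the symmetries find all equivalences there. They leave the general bit channel open. Later work studies affine automorphisms of polar codes [4], [5] and the full automorphism groups of certain families [6]. The closest later results are those of Jiao, Cheng, Tang and Xu [7], [8]. They merge BSC components of bit channels and bound from below the average number of outputs that share a likelihood ratio.

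In this paper, we ask how far a count based on symmetry can be from the truth. Let $\mathrm{NS}(N,i)$ be the number of classes left after all the translations and permutations of [3] are used. Write $L_k$ for the $k$-fold logarithm. The results are the following.

- An explicit recursion gives $\mathrm{NS}(N,i)$ for every $i$ (Theorem 1).
- For the BSC and each $\varepsilon>0$, infinitely many bit channels have $\mathrm{NS}\ge 2^{N^{1-\varepsilon}}$ and $\mathrm{NC}\le N^{O(1/\varepsilon^2)}$ (Theorem 3).
- If some output symbol is not its own symmetric symbol, then $\mathrm{NC}\le 2^{-cN}\mathrm{NS}$ for all but an $\varepsilon$ fraction of the bit channels at large $N$. The constant $c>0$ depends on $\varepsilon$ and the alphabet (Theorem 4).
- Fix a BSC and a sufficiently small $c>0$. Let $m(N)$ be the least value of $\mathrm{NC}$ among bit channels with $\mathrm{NS}\ge2^{cN}$. For every $k\ge1$ and $\varepsilon>0$, all large $N$ satisfy
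$$(L_kN)^{1/\varepsilon}\le L_k\,m(N)\le (L_{k-1}N)^{\varepsilon}$$
(Theorems 5 and 6). The case $k=1$ says that $m(N)$ exceeds every quasi-polynomial but is $2^{N^{o(1)}}$.

Throughout, $N=2^n$, logarithms are binary, and a BSC has $0<p<1/2$. We set $L_0x=x$ and $L_{k+1}x=\max\{1,\log L_kx\}$. A *run* in a binary word is a maximal block $b^d$ of equal digits, and we write $D=2^d$. The number of multisets of size $D$ from $q$ objects is $\langle q,D\rangle$. For $q\ge1$ it equals $\binom{q+D-1}{D}$, and
$$\max\{(q/D)^D,\ (D/q)^{q-1},\ 2^{\min(D,q-1)}\}\le\langle q,D\rangle\le\min\{q^D,(D+1)^q\}.\tag{1}$$

Section II recalls the structure of the bit channels. Section III counts the symmetry classes, and Section IV compares them with the equivalence classes. Section V gives numerical values and Section VI concludes. An arithmetic lemma is proved in the Appendix.

## II. Symmetry of the Bit Channels

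Let $W$ be a symmetric B-DMC with finite output alphabet $\mathcal Y$. Put $0\cdot y=y$, and let $y\mapsto1\cdot y$ be the involution with $W(1\cdot y|0)=W(y|1)$. As in [3], it fixes $S_1$ symbols and moves $S_2$ symbols.

Let $G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$. We index bit channel $i$ by the $n$-digit binary expansion $\omega$ of $i-1$, most significant digit first. For $i<N$, let $\omega^+$ be the expansion of $i$.

Let $\mathcal C_\omega$ be the span of rows $i,\dots,N$ of $G_N$. The *label* of a codeword is its coefficient on row $i$. The codewords of label $0$ form the code $\mathcal K_\omega$, which equals $\mathcal C_{\omega^+}$ when $i<N$. This is the row space of the matrix $A(N,i)$ of [3].

The *pair* of $\mathbf y\in\mathcal Y^N$ is $(a_0,a_1)$, where $a_u$ is the sum of $W^N(\mathbf y|\mathbf c)$ over all $\mathbf c\in\mathcal C_\omega$ of label $u$. Then
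$$W_N^{(i)}(\mathbf y):=W_N^{(i)}(\mathbf y,0_1^{i-1}|0)=2^{1-N}a_0 .$$
So $\mathrm{NC}(N,i)$ is the number of values of $a_0$ for $\omega$. It is also the number of values of $a_0+a_1$ for $\omega^+$. Translation by a codeword of label $1$ swaps $a_0$ and $a_1$. Hence the number $P(\omega)$ of distinct pairs satisfies
$$\mathrm{NC}(N,i)\le P(\omega)\le \mathrm{NC}(N,i)^2.\tag{2}$$

Separating odd and even coordinates gives the usual recursion:

- $\mathcal C_{\omega0}=\mathcal C_\omega\oplus\mathcal C_\omega$, and the label is the sum of the two labels. On pairs, the digit $0$ multiplies the sums $a_0+a_1$ and multiplies the differences $a_0-a_1$.
- $\mathcal C_{\omega1}$ consists of two codewords with equal labels, and the label is the common one. On pairs, the digit $1$ is coordinatewise multiplication.

Both operations on pairs are bilinear, commutative and associative. Therefore
$$P(\omega b^d)\le\langle P(\omega),D\rangle.\tag{3}$$

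Theorems 1 and 2 of [3] say that $W_N^{(i)}$ is invariant under the permutation group $\mathrm{Aut}(\mathcal K_\omega)$ and under the translations $\mathbf y\mapsto\mathbf c\cdot\mathbf y$ with $\mathbf c\in\mathcal K_\omega$. The *symmetry classes* are the orbits of the group that these maps generate. Their number is $\mathrm{NS}(N,i)\ge \mathrm{NC}(N,i)$.

For the BSC, no other Hamming isometry preserves $W_N^{(i)}$. Indeed, $a_0$ is a positive multiple of $\sum_{\mathbf c\in\mathcal K_\omega^\perp}(-1)^{\mathbf c\mathbf y^T}(1-2p)^{\mathrm{wt}(\mathbf c)}$. This is maximal exactly on $\mathcal K_\omega$, so such an isometry must map $\mathcal K_\omega$ onto itself.

## III. Characterization of the Symmetry Classes

Define permutation groups $\Gamma_\omega$ run by run, starting from the trivial group. If $\omega$ does not end in $b$, let $\Gamma_{\omega b^d}=\Gamma_\omega\wr\mathfrak S_D$. This group applies $\Gamma_\omega$ within each of the $D$ blocks and permutes the blocks. It preserves the code and its labels.

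An *$\omega$-class* is an orbit under $\Gamma_\omega$ and the translations by $\mathcal K_\omega$. Translation by a codeword of label $1$ induces an involution on these classes. Let it have $S(\omega)$ fixed classes and $U(\omega)$ orbits of size two, and put
$$Q=S+2U,\qquad T=S+U.$$
Thus $Q(\omega)$ counts the $\omega$-classes, and $T(\omega)$ counts the orbits under $\Gamma_\omega$ and the translations by $\mathcal C_\omega$. For the empty word, $(S,U)=(S_1,S_2/2)$.

The first half of the next lemma is the alphabet transformation of [3]. Counting by multisets along runs of either kind also appears in [8].

**Lemma 1.** *Appending a new run $b^d$ changes the counts as follows:*
$$b=1:\qquad Q'=\langle Q,D\rangle,\qquad S'=\sum_{j=0}^{D/2}\langle U,j\rangle\langle S,D-2j\rangle;$$
$$b=0:\qquad T'=\langle T,D\rangle,\qquad U'=\langle U,D\rangle .$$

*Proof.* For $b=1$, we have $\mathcal K_{\omega1^d}=\mathcal K_\omega^D$. A new class is therefore a multiset of $D$ old classes, and the involution acts on every entry. The multiset is fixed exactly when each class occurs as often as its image.

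For $b=0$, a new class is a multiset of old classes, taken modulo applying the involution to an even number of entries. The new involution acts on one entry. So the new involution orbits are the multisets of old involution orbits. If such a multiset contains a fixed class, that entry absorbs the parity, and we get one class. Otherwise the parity distinguishes two classes. ∎

By (1) and $T\ge Q/2$, either kind of run satisfies
$$\bigl(Q/(2D)\bigr)^D\le Q'\le\langle Q,D\rangle.\tag{4}$$
For any digit $b$, the group defining the $\omega b$-classes contains the product of two copies of the group for $\omega$. Hence
$$Q(\omega b)\le Q(\omega)^2.\tag{5}$$

**Theorem 1.** *For every symmetric B-DMC and $1\le i<N$,*
$$\mathrm{NS}(N,i)=\min\{Q(\omega),\,T(\omega^+)\}.$$
*The value is $Q(\omega)$ if $\omega$ ends in $001^t$ for some $t\ge0$, and $T(\omega^+)$ otherwise. Also $\mathrm{NS}(N,N)=\langle|\mathcal Y|,N\rangle$.*

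*Proof.* The case $i=N$ is clear, since $\mathcal K_\omega=\{0\}$. Let $i<N$. Both $\Gamma_\omega$ and $\Gamma_{\omega^+}$ lie in $\mathrm{Aut}(\mathcal K_\omega)$. It suffices to show that the indicated one is the whole group.

Consider a word $w=b^dw'$ with first run $b^d$, and put $B=\mathcal C_{w'}$. By the recursion of Section II, the coordinates split into blocks of size $D$, and $\mathcal C_w$ has the following form.

*Case $b=1$.* The code is $B$ with each coordinate repeated $D$ times. Either $B$ has length one, or $w'$ begins with $0$ and $B$ contains the first-order Reed–Muller code. In both cases no two coordinates of $B$ agree on all codewords. The blocks are thus the classes of identical coordinates.

*Case $b=0$.* The code consists of the vectors whose block parities form a word of $B$. If $B$ has no word of weight two, then two coordinates share a block exactly when they support a codeword of weight two. This condition on $B$ holds unless $w'=10^t$. Indeed, for any other $w'$ beginning with $1$, the generating rows have at least two ones in their binary indices. They lie in a Reed–Muller code of distance four.

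Apart from this exception, every automorphism permutes the blocks, and so $\mathrm{Aut}(\mathcal C_w)=\mathfrak S_D\wr\mathrm{Aut}(B)$.

Now remove the runs of $\omega^+$ from the left. If $\omega^+$ does not end in $010^t$, the exception never occurs, and the group is $\Gamma_{\omega^+}$.

Otherwise $\omega^+=v0^a10^t$ and $\omega=v0^{a+1}1^t$, where $a\ge1$ and $v$ is empty or ends in $1$. Removing the runs of $v$ leaves $\mathcal K_{0^{a+1}1^t}$. This is a direct sum of $2^t$ even-weight codes of length $2^{a+1}$. The argument for $b=0$, with $B=\{0\}$, shows that its group is $\mathfrak S_{2^{a+1}}\wr\mathfrak S_{2^t}$. So the whole group is $\Gamma_\omega$. ∎

For the BSC and $\omega^+=1^{n-k}0^k$ with $k<n$, the theorem gives $\langle N/(2a)+1,a\rangle$, where $a=2^k$. This is the formula of [3].

## IV. Evaluation of the Gap

### A. Bit Channels with Polynomially Many Equivalence Classes

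We begin with a family for which both counts have closed forms.

**Theorem 2.** *Let $R=2^r\ge4$, $D=2^d\ge2$, $N=2RD$ and $i=N/2+D$. For the BSC,*
$$\mathrm{NS}(N,i)=\binom{R+D+1}{D},\qquad \mathrm{NC}(N,i)\le(R-1)\binom{D+2}{3}+\binom{D+2}{2}.$$
*The second bound also holds for $P(\omega)$, and it is an equality when $p$ is transcendental.*

*Proof.* Here $\omega=10^r1^d$. By Lemma 1, $(S,U)=(1,1)$ after the word $1$, and $(S,U)=(R,1)$ after $10^r$. Theorem 1 gives $\mathrm{NS}=\langle R+2,D\rangle$.

Put $z=p/(1-p)$, $s=1+z^2$ and $t=1-z^2$. Rescale the initial pairs to $(1,z)$ and $(z,1)$. After the word $1$, the sums and differences are $(s,\pm t)$ and $(2z,0)$. Write $f_\pm=(s^R\pm t^R)/2$. The pairs after $10^r$ are then
$$(f_+,f_-),\qquad(f_-,f_+),\qquad\tfrac12(2z)^js^{R-j}(1,1)\quad(1\le j\le R).$$
Hence the pairs of $\omega$ are exactly
$$2^{-k}(2z)^Js^{kR-J}\bigl(f_+^lf_-^m,\ f_+^mf_-^l\bigr),\qquad k+l+m=D,\quad k\le J\le kR.\tag{6}$$
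The number of parameter choices is $\sum_{k=0}^D(k(R-1)+1)(D-k+1)$, which is the stated bound.

For transcendental $p$, we may treat the first coordinate of (6) as a polynomial in $z$. Consider the factors $z,s,f_+,f_-$. At a complex point where $t/s=e^{\pi\sqrt{-1}/R}$, only $f_+$ vanishes. Where $t/s=e^{2\pi\sqrt{-1}/R}$, only $f_-$ vanishes. At $z=\sqrt{-1}$, only $s$ vanishes. The orders of vanishing therefore determine $l$, $m$, $k$ and $J$. ∎

The symmetry class records how many erasures $(z,z)$ lie in each block. For given $l$ and $m$, the probability records only their total $J$. One more run makes this loss almost fully exponential.

**Theorem 3.** *Fix a power of two $D\ge2$. For a power of two $R\ge4D^D$, let $N=2DR^D$ and $i=N/2+(D-1)R^{D-1}+1$. For every BSC,*
$$\mathrm{NS}(N,i)\ge 2^{(N/(2D))^{1-1/D}},\qquad \mathrm{NC}(N,i)\le N^{\binom{D+2}{2}}.$$

*Proof.* Put $E=2^e=R^{D-1}$, so that $\omega=10^r1^d0^e$. We have
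$$T(10^r1^d)\ge\tfrac12\langle R+2,D\rangle\ge\tfrac12(R/D)^D\ge2E.$$
Theorem 1, Lemma 1 and (1) give $\mathrm{NS}=Q(\omega)\ge\langle 2E,E\rangle\ge2^E$. This is the first claim.

Each pair in (6) is $(2z/s)^J$ times a pair that depends only on its type $(l,m)$. There are $g=\binom{D+2}{2}$ types. By bilinearity, a pair of $\omega$ is determined by a multiset of $E$ types and the sum of the $E$ exponents $J$. That sum is at most $N/2$. Hence
$$P(\omega)\le(N/2+1)(E+1)^{g-1}\le N^g.\qquad∎$$

### B. Typical Bit Channels

A single coincidence of the same kind, early in the word, is amplified by the later digits.

**Theorem 4.** *Fix $S_1\ge0$, an even $S_2\ge2$, and $\varepsilon>0$. There is $c>0$ such that, for all large $N$, at least $(1-\varepsilon)N$ indices $i$ satisfy*
$$\mathrm{NC}(N,i)\le2^{-cN}\,\mathrm{NS}(N,i)$$
*for every symmetric B-DMC with parameters $S_1,S_2$.*

*Proof.* Take an infinite sequence of independent fair digits. Almost surely it contains $10011$, and a run starting at position $t$ has length $O(\log t)$. Fix such a sequence. It has a prefix $\sigma=\tau001^d$, where $\tau$ ends in $1$, $d\ge2$, and the next digit is $0$.

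By Lemma 1, $U\ge1$ always, and $S\ge1$ after a run of ones. Choose a fixed $\tau$-class $e$ and a non-fixed $\tau$-class $x$. Let $s_e$ and $s_x$ be the sums of their pairs. For $j=0,1,2$, let $h_j$ be the $\tau00$-class made of $j$ copies of $x$ and $4-j$ copies of $e$. These classes are distinct and fixed, and their pairs are $\frac12s_x^js_e^{4-j}(1,1)$.

It follows that the distinct $\sigma$-classes
$$\{h_0,h_2\}\cup Z\qquad\text{and}\qquad\{h_1,h_1\}\cup Z$$
have the same pair, for any multiset $Z$ of size $D-2$. If $Z$ consists of copies of $h_0$, both classes are fixed. If $Z$ consists of copies of one non-fixed class, they lie in different involution orbits of size two.

Make these two identifications, compatibly with the involution. The counts at $\sigma$ become $(\tilde S,\tilde U)=(S-1,U-1)$, both positive. Continue the recursion of Lemma 1 from these values. At every later prefix, there are at most $\tilde Q$ distinct pairs and at most $\tilde T$ distinct sums.

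Let $\rho=\min\{S/\tilde S,U/\tilde U\}$, so that $\rho>1$ at $\sigma$. No run decreases $\rho$. To see this, sort the new involution orbits by the set of old orbits they involve. Both $S'$ and $U'$ then take the form $\sum c_{jl}\binom Sj\binom Ul$. The coefficients $c_{jl}\ge0$ depend only on the run, and $c_{00}=0$. Moreover,
$$\binom Sj\binom Ul\ge\rho^{j+l}\binom{\tilde S}j\binom{\tilde U}l.$$

A run of zeros raises $\rho$ to at least $\rho^{3/2}$. In this case $U'=\langle U,D\rangle$ and $S'=\sum_{j\ge1}\langle S,j\rangle\langle U,D-j\rangle$. Each term is a constant times $D\ge2$ linear factors. Compare each factor with its tilde version. One has ratio at least $\rho$, a second has ratio at least $(\rho+1)/2\ge\sqrt\rho$, and the rest have ratio at least $1$.

Put $\kappa=\log(Q/\tilde Q)\ge\log\rho$. The first $m$ digits contain $\Omega(m/\log m)$ runs of zeros. So $\kappa\ge2^{\Omega(m/\log m)}$ at the end of a run at a large position $m$.

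By (4), a run of length $d$, complete or not, gives $\kappa'\ge D(\kappa-d-1)$. If it follows a prefix of length $t$, it lowers the ratio of $\kappa$ to the block length by at most $(d+1)2^{-t}$. The total loss after position $m$ is $O(2^{-m}\log m)$. For large $m$ this is less than half the ratio at $m$. Hence, almost surely,
$$\liminf_{n\to\infty}\kappa/2^n>0.$$

So there is $c>0$ such that, for large $n$, we have $\kappa\ge cN+1$ with probability at least $1-\varepsilon/3$. For such a word there are at most $2^{-cN}Q$ pairs and at most $2^{-cN}T$ sums. For at least $(1-\varepsilon)N$ indices, both $\omega$ and $\omega^+$ have this property. Theorem 1 finishes the proof. ∎

### C. The Fully Exponential Regime: Construction

We now require exponentially many symmetry classes and ask how small $\mathrm{NC}$ can still be.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For every $k\ge1$, every $\varepsilon>0$ and all large $N$, some index $i$ satisfies, for every BSC,*
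$$\mathrm{NS}(N,i)\ge2^{c_0N},\qquad L_k\mathrm{NC}(N,i)\le(L_{k-1}N)^\varepsilon .$$

*Proof.* By Theorem 2, we can fix a word $\sigma=10^r1^r$ with $20\log P(\sigma)\le\log Q(\sigma)-4$. Let $\omega_n$ be the prefix of length $n$ of $\sigma0101\cdots$. By (3) and (4), each further digit at most doubles $\log P$ and at least doubles $\log Q-4$. So for some $\gamma_0>0$ and all large $n$,
$$\log Q(\omega_n)\ge\gamma_02^n,\qquad\log P(\omega_n)\le\gamma_02^n/20 .$$

We improve this family in rounds. Suppose that $\log Q(\omega_n)\ge\gamma2^n$ for large $n$, and let $0<\eta<1$. For large $n$, let $m$ be the least integer with $\eta\gamma2^m\ge n$. Define $\omega'_n=\omega_mb^{n-m}$, where $b$ differs from the last digit of $\omega_m$. By (4),
$$\log Q(\omega_n')\ge2^{n-m}(\gamma2^m-n)\ge(1-\eta)\gamma2^n.$$
By (3), (1) and the choice of $m$,
$$\log P(\omega'_n)\le nP(\omega_m),\qquad 2^m<2n/(\eta\gamma).\tag{7}$$

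Use $\eta=2^{-j}$ in round $j$. Since $\prod_{j\ge1}(1-2^{-j})>1/4$, the bound $\log Q\ge c_0N$ with $c_0=\gamma_0/4$ survives any fixed number of rounds.

We claim that $L_jP=O((L_{j-1}N)^{1/4})$ after $j$ rounds. In the first round $P(\omega_m)\le2^{n/5}$, so (7) proves the claim for $j=1$. For the induction step, (7) gives
$$L_{j+1}P(\omega_n')=O\bigl(L_jn+L_jP(\omega_m)\bigr)=O\bigl((L_{j-1}n)^{1/4}\bigr)=O\bigl((L_jN)^{1/4}\bigr).$$

After $k+1$ rounds we have $L_{k+1}P\le\varepsilon L_kN$ for large $N$. Thus $L_kP\le(L_{k-1}N)^\varepsilon$. The last two runs both have length at least two, so $\mathrm{NS}=Q$ by Theorem 1. ∎

### D. The Fully Exponential Regime: Lower Bound

The lower bound uses likelihood ratios. For the BSC, let $X_1(\omega)$ be the set of ratios $a_1/a_0$, and let $M(\omega)$ be its size. Put $X_0(\omega)=H(X_1(\omega))$, where $H(x)=(1-x)/(1+x)$ is an involution. By Section II,
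$$X_b(\omega b)=\{xx':x,x'\in X_b(\omega)\}.$$
The set $X_1$ consists of positive numbers and is closed under inversion. The set $X_0\subset(-1,1)$ is closed under negation and has a nonzero element. In particular,
$$M(\omega)\le M(\omega b)\le M(\omega)^2.$$

Once $\omega$ contains a $1$, we have $1\in X_1(\omega)$, and so $X_1(\omega)\subseteq X_1(\omega1)$. This gives a *deletion rule*: deleting ones that come after the first $1$ of a word replaces $X_0$ and $X_1$ by subsets.

Let $\mathrm{rk}_b(\omega)\ge1$ be the rank of the multiplicative group generated by $X_b(\omega)\setminus\{0\}$. Different multisets of independent elements have different products, so
$$M(\omega b^d)\ge\langle \mathrm{rk}_b(\omega),D\rangle.\tag{8}$$

**Lemma 2.** *For algebraic $p$, there is $C_1\ge1$ such that $M(\omega)\le(2\,\mathrm{rk}_b(\omega))^{C_1}$ whenever $\omega$ does not end in $b$.*

*Proof.* Words of length at most $10$ are covered by enlarging $C_1$. Otherwise write $\omega=\tau\sigma b'$ with $|\sigma|=9$ and $b'\ne b$. Then $M(\omega)\le M(\tau)^{1024}$. If $\tau$ has no $1$, then $M(\tau)=2$ and we are done. So assume that $\tau$ contains a $1$.

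The word $\sigma$ contains three consecutive ones or at least three zeros. In the second case, delete its ones. Either way we obtain a word $\tau'eee\sigma'b'$, where $e$ is a digit, $\tau'$ extends $\tau$, and $|\sigma'|\le6$. Its set $X_b$ is contained in $X_b(\omega)$.

Let $A=X_e(\tau')\setminus\{0\}$, so that $|A|\ge M(\tau)-1$. Any product $x$ of eight elements of $A$ lies in $X_e(\tau'eee)$. Use two equal inputs at each remaining digit. This shows that $\psi(x)\in X_b(\omega)$, where $\psi$ is a composition of squarings and copies of $H$, taken from a fixed finite list.

Since $b'\neq b$, we have $\psi=(1-g^2)/(1+g^2)$ for a nonconstant rational function $g$. So $\psi$ has at least four distinct zeros and poles, and one of them is neither $0$ nor $\infty$. Lemma 3 of the Appendix, applied in $\mathbb Q(p)$, gives $M(\tau)=O(\mathrm{rk}_b(\omega))$. The lemma follows. ∎

**Theorem 6.** *Fix $p\in(0,1/2)$, $c>0$, $k\ge1$ and $C>0$. For all large $N$, every bit channel of the BSC with $\mathrm{NS}(N,i)\ge2^{cN}$ satisfies*
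$$L_k\mathrm{NC}(N,i)\ge(L_kN)^C .$$

*Proof.* The numbers $a_0$ are integer polynomials in $p$. A transcendental $p$ therefore gives at least as many values as $p=1/3$. Since $\mathrm{NS}$ does not depend on $p$, we may assume that $p$ is algebraic. Implied constants may depend on $p$, $c$ and the number of iterated logarithms.

*Step 1: admissible words.* Choose $\ell$ with $2^{-\ell}\log(2^\ell+2)<c$. Call a word *admissible* if it is shorter than $\ell$ or has at least two ones among its first $\ell$ digits. Prefixes of admissible words are admissible.

By Lemma 1, a word of length $\ell$ with at most one $1$ has $Q\le2^\ell+2$. By (5), every word with $Q\ge2^{cN}$ is therefore admissible.

After the first $1$, we have $M=2u+1$, where $u$ is the number of positive elements of $X_0$. A set of $q$ positive reals has at least $2q-1$ pairwise products. So a digit $1$ gives $u'\ge2u$, and a digit $0$ gives $u'\ge2u-1$. After the second $1$ we have $u\ge2$, and from then on $u-1$ at least doubles with each digit. Thus admissible words satisfy
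$$M(\omega)\ge2^{|\omega|-\ell}.\tag{9}$$
In particular, the following maximum is finite:
$$\Psi(m)=\max\{Q(\omega):\omega\text{ admissible},\ M(\omega)\le m\}.$$
Let $m$ be large, let $\omega$ attain $\Psi(m)$, and put $x=\log m$.

*Step 2: the number $\nu$ of runs of $\omega$ is $O(\log x)$.* We may assume that $\nu$ is large. Cut $\omega$ after a run of ones, leaving at least $\nu/3$ runs on each side. By (9) and Lemma 2, the prefix $\tau$ has $\mathrm{rk}_0(\tau)\ge2^{\Omega(\nu)}$. The remainder has at least $\nu/6$ zeros. Delete its ones and apply (8) and (1). This gives
$$x\ge\min\{2^{\nu/6},\ \mathrm{rk}_0(\tau)-1\},$$
which proves the claim.

*Step 3: the last long run.* Call a run $b^d$ *long* if $D>x$. If no run is long, then $\log Q(\omega)\le2^{|\omega|}\le x^\nu$, so $L_2\Psi(m)=O(\log^2x)$.

Otherwise let $b^d$ be the last long run. Let $\tau$ now be the prefix before it, and put $q=\mathrm{rk}_b(\tau)$. By (8) and (1),
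$$\min(D,q-1)\le x,\qquad(q-1)(d-\log q)\le x.\tag{10}$$
Since $D>x$, we get $q\le x+1$. Lemma 2 and (9) then give
$$M(\tau)\le x^{2C_1},\qquad\log Q(\tau)\le2^{|\tau|}=O(q^{C_1}),\qquad d\le x+\ell.\tag{11}$$
The later runs are not long. So (5), (4) and (1) give
$$\log Q(\omega)\le x^\nu\min\{(d+1)Q(\tau),\ D\log Q(\tau)\}.$$
Taking logarithms and using (11),
$$L_2\Psi(m)\le O(\log^2x)+\min\{\log Q(\tau),\,d\}.\tag{12}$$

We draw two conclusions, both of which also hold when no run is long. First, by (11),
$$L_2\Psi(m)\le O(\log^2x)+L_1\Psi(x^{2C_1}).\tag{13}$$
Second, put $\theta=1-1/(2C_1)$. If $q\le x^{1/(2C_1)}$, then $\log Q(\tau)=O(\sqrt x)$ by (11). Otherwise $d=O(x^\theta)$ by (10). In both cases (12) gives
$$L_2\Psi(m)=O\bigl((L_1m)^\theta\bigr).\tag{14}$$

*Step 4: iteration.* We claim that $L_{j+1}\Psi(m)=O((L_jm)^\theta)$ for every $j\ge1$. The case $j=1$ is (14). Given the claim for $j$, apply $L_j$ to (13):
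$$L_{j+2}\Psi(m)=O\bigl(L_{j+2}m+L_{j+1}\Psi(x^{2C_1})\bigr)=O\bigl((L_{j+1}m)^\theta\bigr).$$
This proves the claim. Since $\theta<1$, the case $j=k+1$ implies $L_{k+1}\Psi(m)\le(L_km)^{1/(2C)}$ for large $m$.

Finally, let $\omega$ index a bit channel with $\mathrm{NS}\ge2^{cN}$. Then $Q(\omega)\ge2^{cN}$, so $\omega$ is admissible. Take $m=\mathrm{NC}(N,i)^2$. By (2) and (9), $m\ge M(\omega)\ge2^{-\ell}N$, so $m$ is large. Therefore
$$L_k(cN)\le L_{k+1}\Psi(m)=O\bigl((L_k\mathrm{NC}(N,i))^{1/(2C)}\bigr),$$
and the theorem follows. ∎

## V. Numerical Results

The table evaluates the formulas of Theorem 2. The last column is exact for transcendental $p$ and is an upper bound for every $p$.

| $N$ | $i$ | Bound of [1] | $\mathrm{NS}(N,i)$ | $\mathrm{NC}(N,i)$ |
|---:|---:|---:|---:|---:|
| 16 | 10 | $2^{10}$ | 21 | 18 |
| 32 | 20 | $2^{20}$ | 126 | 75 |
| 128 | 72 | $2^{72}$ | 24,310 | 885 |
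| 512 | 272 | $2^{272}$ | 1,166,803,110 | 12,393 |
| 2048 | 1056 | $2^{1056}$ | about $3.6\times10^{18}$ | 186,065 |

## VI. Conclusion

The best count obtainable from the translations and permutations of [3] is now known for every bit channel. For the BSC it is usually too large by an exponential factor, and it can be $2^{N^{1-\varepsilon}}$ when the true count is polynomial. When it is $2^{\Omega(N)}$, the true count can still be $2^{N^{o(1)}}$, but for fixed $p$ it cannot be quasi-polynomial. An exact formula for $\mathrm{NC}(N,i)$ at every index remains open.

## Appendix

The proof below counts collisions place by place, in the spirit of Gallagher's larger sieve [9]. The choice of a basis of maximal determinant is Auerbach's classical device. The averaging in (17) is the one behind the friendship paradox.

**Lemma 3.** *Let $\mathbb K$ be a number field, and let $\psi\in\mathbb K(x)$ be nonconstant with a zero or pole $\zeta\notin\{0,\infty\}$. For a finite set $A\subset\mathbb K^*$, let $t$ be the rank of the multiplicative group generated by the finite nonzero values $\psi(\alpha_1\cdots\alpha_8)$ with $\alpha_j\in A$. Then $|A|=O(t+1)$, with a constant depending only on $\mathbb K$ and $\psi$.*

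*Proof.* Enlarge $\mathbb K$ to contain $\zeta$. Replacing $\psi$ by $1/\psi$ if necessary, assume that $\zeta$ is a zero.

For each place $v$, let $|\cdot|_v$ extend the standard absolute value on $\mathbb Q$, and put $n_v=[\mathbb K_v:\mathbb Q_v]/[\mathbb K:\mathbb Q]$. The Weil height is $h(x)=\sum_vn_v\max\{0,\log|x|_v\}$. We use these standard facts [10, Part B]:

- $h(x^j)=|j|h(x)$ and $h(xy)\le h(x)+h(y)$.
- $\sum_vn_v\bigl|\log|x|_v\bigr|=2h(x)$ for $x\neq0$.
- $h(\phi(x))=(\deg\phi)h(x)+O(1)$ for a fixed nonconstant rational function $\phi$.
- $\mathbb K$ has only finitely many elements of bounded height.

Let $\gamma\in A$ have the largest height, and call this height $h$. By the last fact, we may assume that $h$ is large. For $\alpha,\beta\in A$, put $x_{\alpha\beta}=\gamma^6\alpha\beta$. Its height lies between $4h$ and $8h$, so it is not a zero or pole of $\psi$. Define
$$\mu_v(x)=\max\{0,-\log|x-1|_v\},\qquad m_v=\max_{\alpha,\beta}\mu_v(x_{\alpha\beta}/\zeta).$$
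For $x\neq1$ we have
$$\sum_vn_v\mu_v(x)=h(x-1)=h(x)+O(1).\tag{15}$$
We estimate $\sum_vn_vm_v$ from both sides.

*Upper bound.* Write $\psi(x)=wf(w)/g(w)$, where $w=x/\zeta-1$ and $f,g$ are polynomials with $g(0)=1$. At each place, $f/g$ is bounded near $w=0$. At all but finitely many places, $|f(w)/g(w)|_v\le1$ whenever $|w|_v<1$. Hence
$$\mu_v(x_{\alpha\beta}/\zeta)\le\bigl|\log|\psi(x_{\alpha\beta})|_v\bigr|+c_v,$$
where the constants $c_v$ vanish for all but finitely many $v$.

The vectors $(n_v\log|\psi(x_{\alpha\beta})|_v)_v$ have $\ell^1$ norm $O(h)$ and span a real space of dimension at most $t$. Choose among them a basis of maximal absolute determinant. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. So in each coordinate, the largest absolute value is at most the sum of the absolute values over the basis. Summing over $v$ gives
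$$\sum_vn_vm_v=O((t+1)h).\tag{16}$$

*Lower bound.* Fix $v$ and $s>0$. Let $\mathcal E_s$ be the symmetric relation on $A$ given by $\mu_v(x_{\alpha\beta}/\zeta)>s$, and let $\delta(\alpha)$ be the number of neighbours of $\alpha$. If $\beta$ is a neighbour of $\alpha$, then at least $\delta(\beta)$ elements share a neighbour with $\alpha$. Average this over the neighbours $\beta$ and sum over $\alpha$. The number of ordered pairs $(\alpha,\alpha')$ with a common neighbour, equal elements allowed, is then at least
$$\sum_{(\alpha,\beta)\in\mathcal E_s}\frac{\delta(\beta)}{\delta(\alpha)}\ge|\mathcal E_s|.\tag{17}$$
The last step uses symmetry and $y+1/y\ge2$.

Put $\kappa_v=2$ for archimedean $v$, and $\kappa_v=0$ otherwise. Let $s>\kappa_v$. If $\mu_v(y)>s$ and $\mu_v(y')>s$, the triangle inequality (ultrametric when $\kappa_v=0$) gives $\mu_v(y/y')>s-\kappa_v$. So (17) yields
$$|\mathcal E_s|\le|A|+\#\{(\alpha,\alpha'):\alpha\ne\alpha',\ \mu_v(\alpha/\alpha')>s-\kappa_v\}.$$
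For $s\le\kappa_v$, use $|\mathcal E_s|\le|A|^2$. Integrating over $0<s<m_v$, we obtain
$$\sum_{\alpha,\beta}\mu_v(x_{\alpha\beta}/\zeta)\le\kappa_v|A|^2+m_v|A|+\sum_{\alpha\ne\alpha'}\mu_v(\alpha/\alpha').$$
Multiply by $n_v$, sum over $v$, and apply (15). Since $h(\alpha/\alpha')\le2h$,
$$|A|^2(4h-O(1))\le|A|\sum_vn_vm_v+|A|^2(2h+O(1)).$$
For large $h$, this gives $\sum_vn_vm_v\ge|A|h$. Comparison with (16) proves the lemma. ∎
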